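# AN EXPLICIT METHOD WITH OSCILLATING RESOLVENT PARAMETERS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS: EXACT WEIGHT CONDITIONS FOR COUNTABLE FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit method of Chen, Fan and Xu for a consistent system of monotone equilibrium problems and one nonexpansive mapping in a Hilbert space, and extend it to countable families. Among the weights that tend to zero and have divergent sum, we characterize those that give strong convergence to the viscosity solution for every countable system and all resolvent parameters bounded away from zero. The weights must satisfy an exponential sum condition and must not concentrate on sets with long gaps. For a single bifunction we prove the necessity of a weaker, logarithmic form of the gap condition, so the exponential sum condition alone is insufficient there too. In particular, the theorem of Chen, Fan and Xu needs only a positive lower bound on the resolvent parameters.

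**Key Words and Phrases:** Equilibrium problem, fixed point, viscosity method, nonexpansive mapping, resolvent, necessary and sufficient condition.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47H25, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem [2] for a bifunction $G:C\times C\to\mathbb R$ asks for a point of
$$EP(G)=\{x\in C: G(x,y)\ge0\ \text{ for all } y\in C\}.$$
All bifunctions below satisfy the usual hypotheses:

- $(A_1)$ $G(x,x)=0$;
- $(A_2)$ $G(x,y)+G(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- $(A_4)$ $G(x,\cdot)$ is convex and lower semicontinuous.

Let $W:C\to C$ be nonexpansive and suppose that $F=\bigcap_{j=1}^N EP(G_j)\cap Fix(W)$ is nonempty. Write $S^j_r$ for the resolvent of $G_j$ (Lemma 2.1), and let $f:C\to C$ be a contraction. Chen, Fan and Xu [5] considered the algorithm
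$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS^1_{r_{1,n}}\cdots S^N_{r_{N,n}}x_n, \tag{1.1}$$
with $\alpha_n\in[0,1]$. It is a viscosity version [12] of Halpern's iteration [10]. Extending the case $N=1$ treated in [18], they proved strong convergence to the point $x^*=P_Ff(x^*)$ under the following conditions:

- $(C_1)$ $\alpha_n\to0$;
- $(C_2)$ $\sum_n\alpha_n=\infty$;
- $(C_3)$ $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum_n|r_{j,n+1}-r_{j,n}|<\infty$ for each $j$;
- $(C_4)$ $r_{j,n}\to r_j>0$ for each $j$.

The condition on $\{\alpha_n\}$ in $(C_3)$ is Wittmann's [20]. Xu [21] used $\alpha_{n+1}/\alpha_n\to1$ instead, and Suzuki [17] compared necessary and sufficient conditions for Halpern's iteration. Variation conditions are known to be superfluous for averaged mappings [6, 16]. The closest recent results are due to Sulaver. In [15] the resolvent parameters may oscillate freely above a positive constant, but the nonexpansive mappings are first averaged with the identity. In [14] there is one bifunction and $\alpha_n/r_n^2\to0$ suffices, but $W$ must be strongly quasi-nonexpansive. Both arguments use a descent inequality for the fixed point step, which a general nonexpansive mapping lacks.

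Our aim is to determine which weights allow the resolvent parameters to oscillate freely when $W$ is merely nonexpansive. We assume $(C_1)$ and $(C_2)$ throughout. For a set $K=\{t_1<t_2<\cdots\}$ of nonnegative integers, put
$$\alpha(K)=\sum_{n\in K}\alpha_n,\qquad g(K)=\sum_i\frac1{t_{i+1}-t_i},\qquad g^*(K)=\sum_i\frac{\log^2(1+t_{i+1}-t_i)}{t_{i+1}-t_i}.$$
The numbers $t_{i+1}-t_i$ are the *gaps* of $K$. A *block* is a finite nonempty interval $I$ of nonnegative integers with $\alpha(I)\le1$. A limit "as $I\to\infty$" is taken over all blocks as $\min I\to\infty$. Our conditions are:

- $(D_1)$ $\sum_{n\in I}\alpha_ne^{in\theta}\to0$ as $I\to\infty$, for each $\theta\in(0,2\pi)$;
- $(D_2)$ $\max\{\alpha(K):K\subset I,\ g(K)\le1\}\to0$ as $I\to\infty$;
- $(D_3)$ $\alpha_n/r_{j,n+m}^2\to0$ as $n\to\infty$, for each $j$ and each $m\ge1$.

Note that $(D_3)$ holds whenever $\inf_nr_{j,n}>0$ for each $j$.

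We prove that $(D_1)$–$(D_3)$ imply strong convergence of (1.1) and of an extension to countably many bifunctions (Theorem 3.4). This contains the theorem of [5] (Corollary 3.5). For the class of countable systems, $(D_1)$ and $(D_2)$ are also necessary (Theorem 4.4).

Condition $(D_1)$ is of the kind familiar from linear ergodic theory, and rotations of the plane force it. The main new point is the second obstruction $(D_2)$. It already appears for a single bifunction: there, convergence for all data with $r_n\ge1$ requires $\alpha(K\cap I)\to0$ whenever $g^*(K)<\infty$ (Proposition 4.3). For finite families we do not close the gap between this requirement and $(D_2)$. The two are, however, close enough to give an exact threshold for a family of weights supported on the integers $\lfloor k^c\rfloor$ (Corollary 4.5).

Passing to averages of the iterates is an idea from Baillon's ergodic theorem [1]; see [13] for the use of Banach limits in Halpern's iteration. Our counterexample uses Kirszbraun's theorem, as does [9], together with the principle that order preserving conservative maps are nonexpansive in $\ell^1$ [8].

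## 2. Preliminaries

**Lemma 2.1.** *([2, 7].) Let $G$ satisfy $(A_1)$–$(A_4)$ and let $r>0$. For each $x\in H$ there is exactly one point $S_rx\in C$ with*
$$G(S_rx,z)+\tfrac1r\langle z-S_rx,S_rx-x\rangle\ge0,\qquad z\in C. \tag{2.1}$$
*The mapping $S_r$ is firmly nonexpansive, and $Fix(S_r)=EP(G)$ is closed and convex.*

We also use Minty's observation:
$$y\in C\ \text{ and }\ G(z,y)\le0\ \text{ for all } z\in C\quad\Longrightarrow\quad y\in EP(G). \tag{2.2}$$
Indeed, $z_t=tz+(1-t)y$ satisfies $0=G(z_t,z_t)\le tG(z_t,z)$, and $(A_3)$ applies.

Two classical theorems will be needed. By Herglotz's theorem [11], every positive definite sequence on $\mathbb Z$ has the form $\int e^{im\theta}d\mu(\theta)$ for a finite positive measure $\mu$ on $[0,2\pi)$. By the Kirszbraun–Valentine theorem [19], a nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.

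The next lemma is a block version of a lemma of Xu [21].

**Lemma 2.2.** *Let $0<c\le1$, $a_n\ge0$ and $a_{n+1}\le(1-c\alpha_n)a_n+\alpha_nb_n$. If $\limsup_{I\to\infty}\sum_{n\in I}\alpha_nb_n\le0$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $n_0$ beyond which $\alpha_n\le1/2$ and all the block sums are at most $\varepsilon$. A finite interval $I'$ beyond $n_0$ splits into at most $2\alpha(I')+1$ blocks, so $\sum_{n\in I'}\alpha_n(b_n-2\varepsilon)\le\varepsilon$. Hence the numbers
$$B_{n_0}=0,\qquad B_{n+1}=\big(B_n+\alpha_n(b_n-2\varepsilon)\big)^+$$
stay in $[0,\varepsilon]$. The sequence $a_n'=a_n-B_n-2\varepsilon/c$ satisfies $a'_{n+1}\le(1-c\alpha_n)a_n'$. By $(C_2)$, $\limsup a_n\le\varepsilon+2\varepsilon/c$. □

Condition $(D_2)$ enters the convergence proof only through the following lemma.

**Lemma 2.3.** *Assume $(D_2)$. Let $d_n\in[0,2]$ and $h_n=(d_{n+1}-d_n)^+$. Suppose that, for some $B>0$, $\sum_{n\in I}h_n^2\le B^2$ for all blocks $I$. Then $\sum_{n\in I}\alpha_n|d_{n+1}-d_n|\to0$ as $I\to\infty$.*

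*Proof.* The Cauchy–Schwarz inequality gives $\sum_I\alpha_nh_n\le B(\max_I\alpha_n)^{1/2}\to0$.

To treat the decreases, fix $\varepsilon>0$ and an integer $R$ with $R\varepsilon\ge2+B$. Let $t_1<t_2<\cdots$ be the indices $n\in I$ with $d_n-d_{n+1}\ge\varepsilon$. The interval $[t_i,t_{i+R})$ contains $R$ of them, so the sum of $h_n$ over it is at least $R\varepsilon-2\ge B$. By the Cauchy–Schwarz inequality again,
$$\frac1{t_{i+R}-t_i}\le\frac1{B^2}\sum_{t_i\le n<t_{i+R}}h_n^2 .$$
Thus each of the sets $K_i=\{t_i,t_{i+R},t_{i+2R},\dots\}$, $1\le i\le R$, has $g(K_i)\le1$. By $(D_2)$,
$$\sum_{n\in I}\alpha_n(d_n-d_{n+1})^+\le\varepsilon+2\sum_{i=1}^R\alpha(K_i)=\varepsilon+o(1).\qquad\square$$

For a finitely supported real sequence $c=(c_m)_{m\ge1}$, write $\hat c(\theta)=\sum_mc_me^{im\theta}$.

**Lemma 2.4.** *Let $\{y_m\}_{m\ge1}\subset H$, and let $\mu$ be a finite positive measure on $[0,2\pi)$ such that*
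$$\Big\|\sum_mc_my_m\Big\|^2\le\int|\hat c|^2d\mu \tag{2.3}$$
*for all finitely supported real $c$. Then there is $q\in H$ with the following property. If $c^k\ge0$ are finitely supported, $\sum_mc^k_m\le1$, and $\widehat{c^k}(\theta)\to0$ for every $\theta\in(0,2\pi)$, then $\sum_mc_m^k(y_m-q)\to0$. In particular, the Cesàro means of $\{y_m\}$ converge to $q$.*

*Proof.* The map $\hat c\mapsto\sum c_my_m$ extends to a bounded real-linear operator $T$ on the closure of these polynomials in $L^2(\mu)$. That closure contains $1_{\{0\}}$, the limit of the Cesàro means of $e^{im\theta}$. Put $q=T1_{\{0\}}$. By bounded convergence, $\widehat{c^k}-\widehat{c^k}(0)1_{\{0\}}\to0$ in $L^2(\mu)$. Now apply $T$. □

## 3. Convergence of the Explicit Method

Let $\{G_j\}_{j\in J}$ be a finite or countable family of bifunctions satisfying $(A_1)$–$(A_4)$. Let $W:C\to C$ be nonexpansive, and let $f:C\to C$ be a contraction with constant $\kappa<1$. Put $E=\bigcap_jEP(G_j)$ and assume that $F=E\cap Fix(W)\ne\emptyset$.

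We combine the resolvents by string averaging [4]. Fix $N\ge1$ and a set $\Omega$ of strings $\sigma=(j_1,\dots,j_l)$ of elements of $J$, with $1\le l\le N$, such that every $j\in J$ occurs in some string. Choose numbers $\lambda_{\sigma,n}$ with $\sum_\sigma\lambda_{\sigma,n}=1$ for each $n$ and $\inf_n\lambda_{\sigma,n}>0$ for each $\sigma$. We call all these data, together with $x_0\in C$, a *system*. Given $r_{j,n}>0$, the algorithm is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)WS_nx_n,\qquad S_n=\sum_{\sigma\in\Omega}\lambda_{\sigma,n}S^{j_1}_{r_{j_1,n}}\cdots S^{j_l}_{r_{j_l,n}}. \tag{3.1}$$
Each product is nonexpansive and fixes the points of $E$. So the series converges pointwise, and $S_n:C\to C$ has the same two properties. The single string $(1,\dots,N)$ gives (1.1), while strings of length one give parallel steps as in [7].

Let $x^*$ be the fixed point of the contraction $P_Ff$. As in [5, Lemma 3.2], induction gives
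$$\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\ \|f(x^*)-x^*\|/(1-\kappa)\}.$$
Change variables by $x\mapsto(x-x^*)/B$ and divide each bifunction by $B^2$. This preserves (3.1), with the same parameters. Taking $B$ large, we may assume in the proofs of this section that $x^*=0$ and that $x_n$, $f(x_n)$ and $u:=f(0)$ lie in the closed unit ball. Then
$$\langle u,z\rangle\le0,\qquad z\in F. \tag{3.2}$$

In the evaluation of the string $\sigma$ at $x_n$, each resolvent moves its input by some distance. Let $\rho_{\sigma,n}$ be the sum of the squares of these distances. Put
$$\rho_n=\sum_\sigma\lambda_{\sigma,n}\rho_{\sigma,n},\qquad\delta_n=\|x_n\|^2-\|x_{n+1}\|^2+4\alpha_n,\qquad\delta(I)=\sum_{n\in I}\delta_n.$$

**Lemma 3.1.** *For all $n$,*
$$\rho_n\le\delta_n,\qquad\big|\|x_n\|^2-\|x_{n+1}\|^2\big|\le\delta_n,\qquad\|x_{n+1}-Wx_n\|^2\le3N\delta_n. \tag{3.3}$$
*For every block $I$ and every $m\ge0$,*
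$$\delta(I+m)\le5+4m. \tag{3.4}$$

*Proof.* By firm nonexpansiveness, the output of the string $\sigma$ has squared norm at most $\|x_n\|^2-\rho_{\sigma,n}$. Every point computed along this string is within $(N\rho_{\sigma,n})^{1/2}$ of $x_n$. Convexity yields
$$\|S_nx_n\|^2\le\|x_n\|^2-\rho_n,\qquad\|S_nx_n-x_n\|^2\le N\rho_n.$$
Hence $\|x_{n+1}\|^2\le\alpha_n+\|x_n\|^2-\rho_n$, that is, $\delta_n\ge\rho_n+3\alpha_n$. This gives the first two inequalities in (3.3). The third follows from $\|x_{n+1}-Wx_n\|\le2\alpha_n+(N\rho_n)^{1/2}$. Telescoping gives $\delta(I+m)\le1+4\alpha(I+m)\le5+4m$. □

For the next two lemmas, fix blocks $I_k\to\infty$ with $\alpha(I_k)\ge\eta>0$, and write
$$M_k(a_n)=\frac1{\alpha(I_k)}\sum_{n\in I_k}\alpha_na_n .$$
By $(C_1)$ and (3.4),
$$M_k(\delta_{n+m})\to0\qquad\text{for each } m\ge0. \tag{3.5}$$
After passing to a diagonal subsequence, we may assume that, for all $l,m\ge1$, the numbers $M_k(\langle x_{n+l},x_{n+m}\rangle)$ converge and
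$$M_k(x_{n+m})\rightharpoonup y_m\in C.$$

**Lemma 3.2.** *Assume $(D_2)$ and $(D_3)$. Then, for all $m\ge1$:*

(i) $y_m\in E$;

(ii) $\|Wz\|^2-2\langle y_{m+1},Wz\rangle\le\|z\|^2-2\langle y_m,z\rangle$ *for all $z\in C$;*

(iii) $\langle y_m,x_n\rangle\le\langle y_{m+1},x_{n+1}\rangle+\delta_n/2$ *for all $n\ge0$.*

*Moreover, $\{y_m\}$ satisfies (2.3) for some finite positive measure $\mu$.*

*Proof.* (i) Fix $j$ and an occurrence of $j$ in a string $\sigma$, and put $\lambda=\inf_n\lambda_{\sigma,n}$. Let $s_n$ be the output of this resolvent at step $n$. Since $\rho_{\sigma,n}\le\delta_n/\lambda$, we have $\|s_n-x_n\|^2\le N\delta_n/\lambda$. Thus $M_k(s_{n+m})\rightharpoonup y_m$ by (3.5).

For $z\in C$, conditions $(A_2)$ and (2.1) give
$$G_j(z,s_n)\le(\|z\|+1)\Big(\frac{\delta_n}{\lambda r_{j,n}^2}\Big)^{1/2}.$$
By (3.4) and $(D_3)$,
$$M_k\Big(\frac{\delta_{n+m}}{r_{j,n+m}^2}\Big)\le\frac{5+4m}{\eta}\max_{n\in I_k}\frac{\alpha_n}{r_{j,n+m}^2}\to0.$$
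As $G_j(z,\cdot)$ is convex and weakly lower semicontinuous, $G_j(z,y_m)\le0$. Now use (2.2).

(ii) By (3.3),
$$\|x_{n+m+1}-Wz\|\le\|x_{n+m}-z\|+(3N\delta_{n+m})^{1/2}.$$
Square, expand and apply $M_k$. By (3.3) and (3.5), the error terms and the difference of the squared norms of the two iterates vanish in the limit. What remains is (ii).

(iii) The function $h(z)=\|z\|^2-2\langle y_{m+1},z\rangle$ is convex and takes values in $[-1,3]$ on the unit ball. Hence $h(x_{n+1})\le h(WS_nx_n)+4\alpha_n$. By (i), $\|S_nx_n-y_m\|\le\|x_n-y_m\|$. Together with (ii), this gives
$$h(WS_nx_n)\le\|S_nx_n\|^2-2\langle y_m,S_nx_n\rangle\le\|x_n\|^2-2\langle y_m,x_n\rangle .$$
Combining the two estimates proves (iii).

For the last assertion, fix $l,m\ge1$ and put $d_n=\|x_{n+l}-x_{n+m}\|$. By (3.3),
$$d_{n+1}-d_n\le(3N\delta_{n+l})^{1/2}+(3N\delta_{n+m})^{1/2}.$$
In view of (3.4), Lemma 2.3 applies and gives $M_k(|d_{n+1}-d_n|)\to0$. By polarization, (3.3) and (3.5), the limit of $M_k(\langle x_{n+l},x_{n+m}\rangle)$ is unchanged when $(l,m)$ is replaced by $(l+1,m+1)$. It therefore equals $\psi(l-m)$ for a positive definite sequence $\psi$. Let $\mu$ be the Herglotz measure of $\psi$. Weak lower semicontinuity and convexity give
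$$\Big\|\sum_mc_my_m\Big\|^2\le\lim_kM_k\Big(\Big\|\sum_mc_mx_{n+m}\Big\|^2\Big)=\int|\hat c|^2d\mu.\qquad\square$$

**Lemma 3.3.** *Assume $(D_1)$–$(D_3)$. Then $y_1\in F$.*

*Proof.* Let $q$ be given by Lemma 2.4, so that $\|q\|\le1$. Taking Cesàro means over $m$ in Lemma 3.2(iii), we get $\langle q,x_n\rangle\le\langle q,x_{n+1}\rangle+\delta_n/2$. Consequently, for every finite interval $I$,
$$v(I):=\sum_{n\in I}|\langle q,x_{n+1}-x_n\rangle|\le2+\delta(I). \tag{3.6}$$
By $(C_1)$, (3.4) and (3.6), $M_k(\langle q,x_{n+m+1}-x_{n+m}\rangle)\to0$. So $\langle q,y_m\rangle$ does not depend on $m$, and taking Cesàro means gives
$$\langle y_m-q,q\rangle=0. \tag{3.7}$$

Fix $m\ge1$. Let $I$ be a block with last element $t$. For $n\in I$, repeated use of Lemma 3.2(iii) gives
$$\langle y_m,x_{n+m}\rangle\le\langle y_{m+t-n},x_{t+m}\rangle+\tfrac12\delta(I+m).$$
Also $\langle q,x_{t+m}\rangle\le\langle q,x_{n+m}\rangle+v(I+m)$. Therefore
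$$\sum_{n\in I}\alpha_n\langle y_m-q,x_{n+m}\rangle\le\Big\|\sum_{n\in I}\alpha_n(y_{m+t-n}-q)\Big\|+\alpha(I)\Big(\tfrac12\delta(I+m)+v(I+m)\Big). \tag{3.8}$$
By $(D_1)$ and Lemma 2.4, the first term on the right tends to zero as $I\to\infty$.

Let $0<\varepsilon<1$. For large $k$, split $I_k$ into at most $2/\varepsilon+1$ blocks $I$ with $\alpha(I)\le\varepsilon$, and add the inequalities (3.8). Since $\delta$ and $v$ are additive, (3.4) and (3.6) yield
$$\sum_{n\in I_k}\alpha_n\langle y_m-q,x_{n+m}\rangle\le\varepsilon(10+6m)+o(1).$$
Divide by $\alpha(I_k)\ge\eta$, let $k\to\infty$, and then let $\varepsilon\to0$. We obtain $\langle y_m-q,y_m\rangle\le0$. With (3.7), this shows that $y_m=q$ for every $m$.

Lemma 3.2(i) now gives $q\in E$, and Lemma 3.2(ii) with $z=q$ gives $\|Wq-q\|^2\le0$. □

**Theorem 3.4.** *Assume $(C_1)$, $(C_2)$ and $(D_1)$–$(D_3)$. For every system, the sequence generated by (3.1) converges in norm to $x^*=P_Ff(x^*)$, the unique solution of*
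$$x^*\in F,\qquad\langle x^*-f(x^*),z-x^*\rangle\ge0\quad\text{for all } z\in F.$$
*In particular, this holds for Algorithm (1.1).*

*Proof.* We keep the normalization $x^*=0$. Since $\|x_{n+1}-\alpha_nu\|\le(1-(1-\kappa)\alpha_n)\|x_n\|$, we have
$$\|x_{n+1}\|^2\le(1-(1-\kappa)\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle.$$
If $x_n\not\to0$, Lemma 2.2 provides $\eta>0$ and blocks $I_k\to\infty$ with $\sum_{n\in I_k}\alpha_n\langle u,x_{n+1}\rangle\ge\eta$. Then $\eta\le\alpha(I_k)\le1$, and the corresponding point $y_1$ satisfies $\langle u,y_1\rangle\ge\eta$. This contradicts Lemma 3.3 and (3.2). □

Case (a) of the next corollary contains [5, Theorem 3.5].

**Corollary 3.5.** *Assume $(C_1)$, $(C_2)$ and one of the following:*

(a) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(b) *$\alpha_n>0$ and $\alpha_{n+1}/\alpha_n\to1$;*

(c) *$(D_1)$ holds, and $\alpha_n\le\beta_n$ for a nonincreasing sequence with $\sum_n\beta_n^2<\infty$.*

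*Then $(D_1)$ and $(D_2)$ hold. Hence $x_n\to x^*$ in norm for every system and all parameters satisfying $(D_3)$.*

*Proof.* In cases (a) and (b), $\Delta(I):=\sum_{n\in I}|\alpha_{n+1}-\alpha_n|\to0$ as $I\to\infty$. Summation by parts gives
$$|1-e^{i\theta}|\,\Big|\sum_{n\in I}\alpha_ne^{in\theta}\Big|\le2\max_I\alpha_n+\Delta(I),$$
which proves $(D_1)$.

Let $K\subset I$ with $g(K)\le1$, and fix $m\ge1$. All but at most $m+1$ points $t\in K$ are followed by a gap of length at least $m$. For these points, the intervals $[t,t+m)$ are disjoint subsets of $I$. Comparing $\alpha_t$ with the average of $\alpha_n$ over $[t,t+m)$, we get
$$\alpha(K)\le(m+1)\max_I\alpha_n+\frac1m+\Delta(I).$$
This proves $(D_2)$.

In case (c), let $K=\{t_1<t_2<\cdots\}$ have $g(K)\le1$. The Cauchy–Schwarz inequality gives
$$\alpha(K)\le\beta_{t_1}+\Big(\sum_i(t_{i+1}-t_i)\beta_{t_{i+1}}^2\Big)^{1/2}\le\beta_{t_1}+\Big(\sum_{n>t_1}\beta_n^2\Big)^{1/2},$$
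and $(D_2)$ follows. □

The quadratic scale in $(D_3)$ is the one found in [14] for strongly quasi-nonexpansive mappings. By [14, Example 5.2], boundedness of the ratios in $(D_3)$ would not suffice, even when $W$ is a projection.

## 4. Necessity of the Conditions

We construct a mapping $W$ under which a unit vector $e_0$ drifts away. Small rotations, supplied by the resolvents, will bring it back at prescribed times.

Let $1=P_0\le P_1\le\cdots$ be integers, to be chosen later. Let $V=L^2(\mathbb N_0\times(0,1))$, with the product of counting and Lebesgue measure. For a finitely supported sequence $a=(a_k)_{k\ge0}$ in $[0,1]$, let $[a]\in V$ be the indicator of $\{(k,s):s<a_k\}$. Then
$$\|[a]-[\tilde a]\|^2=\|a-\tilde a\|_{\ell^1}.$$
We regard $a_k$ as the content of a tank of capacity one. Let $e_k$ be the indicator of $\{k\}\times(0,1)$, and let $V_+$ consist of the functions that vanish on $\{0\}\times(0,1)$.

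Let $H$ be the orthogonal sum of $V$ and spaces $H_k$, $k\ge1$, where $H_k$ has the orthonormal basis
$$v_{k,p}\quad(p\ge0),\qquad w_{k,L,p}\quad(L\ge1,\ 0\le p<L).$$

In one step, tank $k$ passes the amount $o_k=\min\{a_k,1/P_k\}$ to tank $k+1$, and any excess overflows. Formally, put $a_0'=0$ and, for $k\ge1$,
$$h_k=a_k-o_k+o_{k-1},\qquad a_k'=\min\{h_k,1\},\qquad b_k=(h_k-1)^+.$$
Define
$$\Phi[a]=[a']+\sum_{k\ge1}\sqrt{b_k}\,v_{k,0}.$$

Splitting a coordinate $t$ into $\min\{t,c\}$ and $(t-c)^+$ preserves $\ell^1$ distances, and adding two coordinates does not increase them. So $a\mapsto(a',b)$ is nonexpansive in $\ell^1$. Since $|\sqrt s-\sqrt t|^2\le|s-t|$, the mapping $\Phi$ is nonexpansive. Extend it to a nonexpansive mapping
$$\Phi:V\to V_+\oplus\overline{\rm span}\{v_{k,0}:k\ge1\}.$$
For $x=y+\sum\xi_{k,p}v_{k,p}+\sum\zeta_{k,L,p}w_{k,L,p}$ with $y\in V$, set
$$Wx=\Phi y+\sum\xi_{k,p}v_{k,p+1}+\sum_{p<L-1}\zeta_{k,L,p}w_{k,L,p+1}+\Big(\sum_{k,L}\zeta_{k,L,L-1}^2\Big)^{1/2}e_0. \tag{4.1}$$
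The four terms depend on mutually orthogonal components of $x$ and lie in mutually orthogonal subspaces. Hence $W$ is nonexpansive, and $W0=0$. Put $T_k=k-1+P_{k-1}$.

**Lemma 4.1.** (i) *Every $q\in Fix(W)$ satisfies $\langle e_0,q\rangle\le0$.*

(ii) *For each $k\ge1$ there are unit vectors $w_{k,0,p}\in V\oplus H_k$, $p\ge0$, orthogonal to $e_k$, such that $w_{k,0,0}=e_0$, $\langle e_0,w_{k,0,p}\rangle\ge0$, and*
$$w_{k,0,p}=P_{k-1}^{-1/2}\sum_{i=p-T_k}^{p-k}v_{k,i}\qquad(p\ge T_k), \tag{4.2}$$
$$\|W(e_k+w_{k,0,p})-(e_k+w_{k,0,p+1})\|^2\le\frac2{P_k}\quad(p\ge0),\qquad\|\Phi e_k-e_k\|^2\le\frac2{P_k}. \tag{4.3}$$

*Proof.* (i) Starting from $e_0$, the total content is one, so nothing overflows. Thus $W^pe_0=[a^p]$ is a unit vector for every $p$. Since $P_k\ge P_{k-1}$, induction on $k$ shows that the outflow of tank $k$ at step $p$ is $1/P_k$ for $k\le p<k+P_k$, and zero otherwise. Every tank is therefore eventually empty, and $W^pe_0\rightharpoonup0$.

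If $Wq=q$, then $\|W^pe_0-q\|$ is nonincreasing in $p$. So $\langle W^pe_0,q\rangle$ is nondecreasing, and its limit is zero.

(ii) Let $a^p_{<k}$ be $a^p$ with the coordinates of index at least $k$ replaced by zero. Put
$$w_{k,0,p}=[a^p_{<k}]+P_{k-1}^{-1/2}\sum_{k-1\le i<\min\{p,T_k\}}v_{k,p-1-i}.$$
The squared norm of the second term is the amount that has left tank $k-1$, so $w_{k,0,p}$ is a unit vector. The tanks of index less than $k$ are empty for $p\ge T_k$, which gives (4.2).

Apply $W$ to $e_k+w_{k,0,p}$. The tanks of index less than $k$ evolve as before, and tank $k+1$ receives $1/P_k$. If $o_{k-1}=0$, then tank $k$ loses $1/P_k$. If $o_{k-1}=1/P_{k-1}$, then tank $k$ stays full and $b_k=1/P_{k-1}-1/P_k$. In both cases the squared distance to $e_k+w_{k,0,p+1}$ is at most $2/P_k$. The computation with $o_{k-1}=0$ also gives the bound for $\Phi e_k$. □

**Lemma 4.2.** *Consider (3.1) with $C=H$, the mapping (4.1), and $0\in E$. Let $B,\eta>0$ and let $I_k\to\infty$ be blocks. Suppose that for each $k$ there are vectors $z_n$ of norm $\sqrt2$, $n\in I_k\cup(I_k+1)$, with*
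$$\sum_{n\in I_k}\|z_{n+1}-WS_nz_n\|\le B,\qquad\sum_{n\in I_k}\alpha_n\langle e_0,z_{n+1}\rangle\ge\eta.$$
*If $f\equiv\tau e_0$ with $\tau>2B/\eta$, then $x^*=0$ but $x_n\not\to0$.*

*Proof.* Lemma 4.1(i) gives $x^*=0$. Suppose that $x_n\to0$. Then $\bar x_n:=WS_nx_n\to0$. For large $k$ and $n\in I_k$, both $\|\bar x_n-z_{n+1}\|$ and $\|x_n-z_n\|$ are at most $2$. Nonexpansiveness then gives
$$\|\bar x_n-z_{n+1}\|^2\le\|x_n-z_n\|^2+4\|z_{n+1}-WS_nz_n\|.$$
Since $x_{n+1}=\bar x_n+\alpha_n(\tau e_0-\bar x_n)$, we also have
$$\|x_{n+1}-z_{n+1}\|^2=\|\bar x_n-z_{n+1}\|^2-2\tau\alpha_n\langle e_0,z_{n+1}\rangle+o(\alpha_n).$$
Sum over $I_k$. Both boundary terms tend to $2$, so $2\tau\eta\le4B$, a contradiction. □

**Proposition 4.3.** *Assume $(C_1)$ and $(C_2)$. In each of the following cases there are a system and parameters $r_{j,n}\ge1$ for which $\{x_n\}$ does not converge in norm to $x^*$.*

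(a) *$(D_1)$ fails. One bifunction suffices.*

(b) *$(D_2)$ fails. The system has countably many bifunctions.*

(c) *There is a set $K$ with $g^*(K)<\infty$ such that $\alpha(K\cap I)\not\to0$ as $I\to\infty$. One bifunction suffices.*

*In (a) and (c) the algorithm is (1.1) with $N=1$.*

*Proof.* (a) Let $(D_1)$ fail at $\theta$. In the real Hilbert space $C=\mathbb C$, take $G=0$, $Wx=e^{i\theta}x$ and $f\equiv1$, so that $x^*=0$. The numbers $\xi_n=e^{-in\theta}x_n$ satisfy
$$\alpha_ne^{-i(n+1)\theta}=\xi_{n+1}-\xi_n+\alpha_n\xi_n.$$
If $x_n\to0$, summation over blocks would give $(D_1)$ at $\theta$.

We treat (b) and (c) together. All constants implied by $O(\cdot)$ are absolute.

*Step 1: the return times.* We choose finite sets $K_k$ and the integers $P_k$ inductively. Suppose that $P:=P_{k-1}$ is known. Take $\nu_0\ge2$ such that
$$2^{\nu-2}\ge\max\{T_k,(\nu+1)P\}\qquad\text{for all }\nu\ge\nu_0.$$
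Choose $K_k=\{t_1<\dots<t_s\}$ inside a block and to the right of the earlier sets, so that:

- all its gaps are at least $2^{\nu_0}$;
- $\alpha(K_k\setminus\{t_1\})\ge\eta$, where $\eta>0$ does not depend on $k$;
- $g(K_k)\le1$ in case (b), and $Pg^*(K_k)\le1$ in case (c).

In case (c), take $K_k=K\cap I$ for a suitable distant block $I$. This works because the gaps of $K$ tend to infinity and the tails of the series $g^*(K)$ tend to zero.

In case (b), for some $\eta>0$ there are arbitrarily distant subsets $K'$ of blocks with $g(K')\le1$ and $\alpha(K')\ge2\eta$. Delete the points that are followed by a gap shorter than $2^{\nu_0}$. There are at most $2^{\nu_0}$ of them, and deleting them does not increase $g$. By $(C_1)$, the remaining set has the required properties if $K'$ is distant enough.

Put $I_k=(t_1,t_s]$ and choose $P_k\ge\max\{P,|I_k|^2\}$. This completes the induction and defines $W$.

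*Step 2: the rotations.* Fix $k$ and write $w_{L,p}$ for $w_{k,L,p}$, including $L=0$. For an orthonormal pair $(a,b)$, let
$$R(a,b)x=\langle x,a\rangle b-\langle x,b\rangle a.$$
Then $e^{\varphi R(a,b)}$ turns $a$ towards $b$ through the angle $\varphi$. For $n\in I_k$ we define an angle $\varphi_n\ge0$ and a skew-adjoint operator $A_n$ with $\|A_n\|\le1$ and range in $H_k$. Write
$$n=t_i+1+p,\qquad0\le p<L:=t_{i+1}-t_i,\qquad2^\nu\le L<2^{\nu+1}.$$
Rotations will occur only for $p\in Z_\nu:=[2^{\nu-2},2^{\nu-1})$, where (4.2) applies.

In case (b), put $A_n=R(w_{0,p},w_{L,p})$ and $\varphi_n=\pi/2^{\nu-1}$ for $p\in Z_\nu$. For other $p$, put $A_n=0$ and $\varphi_n=0$. Over this gap the angles add up to $\pi/2$, and their squares add up to $O(1/L)$.

In case (c), one operator has to serve all gaps, so we let the angles encode the binary digits of $L$. For each $\nu\ge\nu_0$ put
$$\ell_\nu=\Big\lfloor\frac{2^{\nu-2}}{(\nu+1)P}\Big\rfloor\ge1.$$
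Choose $(\nu+1)\ell_\nu$ multiples of $P$ in $Z_\nu$. Divide them, in increasing order, into groups $Z_{\nu,\nu},Z_{\nu,\nu-1},\dots,Z_{\nu,0}$ of $\ell_\nu$ elements each. Let
$$A^{(k)}=\sum R(w_{L',p},w_{L'+2^d,p}),$$
where the sum runs over $\nu\ge\nu_0$, $0\le d\le\nu$, $p\in Z_{\nu,d}$, and the multiples $L'\ge0$ of $2^{d+1}$ with $2^\nu\le L'+2^d<2^{\nu+1}$.

Here $L'=0$ if $d=\nu$, and $L'\ge2^\nu$ otherwise, so all the vectors are defined. By (4.2), the vectors $w_{0,p}$ that occur are orthonormal. Hence all the planes in the sum are mutually orthogonal, and $A^{(k)}$ is skew-adjoint of norm one.

Put $A_n=A^{(k)}$. Put $\varphi_n=\pi/(2\ell_\nu)$ if $p\in Z_{\nu,d}$ and $2^d$ occurs in the binary expansion of $L$, and put $\varphi_n=0$ otherwise. Over this gap the squares of the angles add up to at most
$$\frac{(\nu+1)\pi^2}{4\ell_\nu}=O\Big(\frac{P\log^2(1+L)}L\Big).$$

By Step 1, in both cases
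$$\sum_{n\in I_k}\varphi_n^2=O(1). \tag{4.4}$$

*Step 3: the comparison sequence.* On each gap, start from $\omega_{t_i+1}=w_{0,0}=e_0$. Obtain $\omega_{n+1}$ from $e^{\varphi_nA_n}\omega_n$ by replacing each $w_{L',p}$ with $w_{L',p+1}$, with the convention $w_{L,L}=e_0$.

In case (b), the rotations carry $w_{0,p}$ to $w_{L,p}$ as $p$ runs through $Z_\nu$. In case (c), each group $Z_{\nu,d}$ with nonzero angles performs a quarter turn that adds $2^d$ to the first index. That index therefore passes from $0$ through the partial sums of the binary expansion of $L$, and ends at $L$. In both cases $\omega_n=w_{L,p}$ for $p\ge2^{\nu-1}$. Hence $\omega_{t_{i+1}+1}=e_0$, which agrees with the start of the next gap.

Put $z_n=e_k+\omega_n\in V\oplus H_k$. Then $\|z_n\|=\sqrt2$ and $\langle e_0,z_n\rangle\ge0$, and $\langle e_0,z_{n+1}\rangle=1$ for $n\in K_k$. Thus
$$\sum_{n\in I_k}\alpha_n\langle e_0,z_{n+1}\rangle\ge\eta. \tag{4.5}$$
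Moreover,
$$\|z_{n+1}-We^{\varphi_nA_n}z_n\|\le(2/P_k)^{1/2}. \tag{4.6}$$
For $p<T_k$ this is the first inequality in (4.3). For $p\ge T_k$ it follows from (4.1), (4.2) and the second inequality in (4.3).

*Step 4: the bifunctions.* A bounded skew-adjoint operator $A$ defines a bifunction $G_A(x,y)=\langle Ax,x-y\rangle$ on $H$. It satisfies $(A_1)$–$(A_4)$, has $0\in EP(G_A)$, and has the resolvents $(\mathrm{Id}-rA)^{-1}$. If $\|A\|\le1$ and $t\ge0$, then
$$\|(\mathrm{Id}-tA)^{-1}-\mathrm{Id}\|\le t,\quad\|(\mathrm{Id}-tA)^{-1}-\mathrm{Id}-tA\|\le t^2,\quad\|e^{tA}-\mathrm{Id}-tA\|\le t^2. \tag{4.7}$$

In case (c), use the single bifunction $G_A$ with $A=\sum_kA^{(k)}/P_k$. Put $r_n=1+P_k\varphi_n$ for $n\in I_k$, and $r_n=1$ for all other $n$. For $n\in I_k$ we then have
$$S_nz_n=\big(\mathrm{Id}-(\varphi_n+1/P_k)A_n\big)^{-1}z_n.$$

In case (b), take $J=\mathbb N_0$ and the strings of length one. Let $G_j=G_{A_j/P_k}$ for $j\in I_k$, and let $G_j=0$ for all other $j$. Put
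$$\lambda_{j,n}=2^{-j-2}\quad(j\ne n),\qquad\lambda_{n,n}=\tfrac12+2^{-n-2}.$$
Put $r_{n,n}=1+P_k\varphi_n/\lambda_{n,n}$ for $n\in I_k$, and let all other parameters equal one. Let $n\in I_k$. The resolvents with $j\notin I_k$ fix $z_n$, and those with $j\in I_k\setminus\{n\}$ move it by $O(1/P_k)$. The term $j=n$ contributes $\varphi_nA_nz_n+O(\varphi_n^2+1/P_k)$ to $S_nz_n-z_n$.

In both cases, (4.7) gives
$$\|S_nz_n-e^{\varphi_nA_n}z_n\|=O(\varphi_n^2+1/P_k).$$
Combining this with (4.4), (4.6) and $P_k\ge|I_k|^2$, we obtain
$$\sum_{n\in I_k}\|z_{n+1}-WS_nz_n\|=O(1).$$
In view of (4.5), Lemma 4.2 completes the proof. □

Our main result follows.

**Theorem 4.4.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy $(C_1)$ and $(C_2)$. The following are equivalent, where systems range over all real Hilbert spaces and all finite or countable families of bifunctions.*

(i) *$(D_1)$ and $(D_2)$ hold.*

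(ii) *For every system and all parameters satisfying $(D_3)$, Algorithm (3.1) converges in norm to $x^*$.*

(iii) *For every system and all parameters with $\inf_{j,n}r_{j,n}>0$, Algorithm (3.1) converges in norm to $x^*$.*

*Proof.* Theorem 3.4 shows that (i) implies (ii). By $(C_1)$, (ii) implies (iii). Proposition 4.3(a) and (b) show that (iii) implies (i). □

For the original algorithm we obtain the following exact threshold. It also shows that $(D_1)$ does not imply $(D_2)$.

**Corollary 4.5.** *Fix $N\ge1$ and a noninteger $c>1$. Put $\alpha_n=1/k$ if $n=\lfloor k^c\rfloor$ with $k\ge1$, and $\alpha_n=0$ otherwise. Then $(C_1)$, $(C_2)$ and $(D_1)$ hold. Algorithm (1.1) converges in norm to $x^*$ for all data with $F\neq\emptyset$ and $\inf_{j,n}r_{j,n}>0$ if and only if $c<2$.*

*Proof.* Conditions $(C_1)$ and $(C_2)$ are clear. For $\theta\in(0,2\pi)$ it is known that $U_m:=\sum_{k\le m}e^{i\lfloor k^c\rfloor\theta}=o(m)$; see [3]. Summation by parts gives
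$$\sum_{k=a}^b\frac{e^{i\lfloor k^c\rfloor\theta}}k=\frac{U_b}b-\frac{U_{a-1}}a+\sum_{k=a}^{b-1}\frac{U_k}{k(k+1)}.$$
This tends to zero as $a\to\infty$, uniformly over all $b$ with $\sum_{k=a}^b1/k\le1$. So $(D_1)$ holds.

If $c<2$, then $\alpha_n\le n^{-1/c}$ for $n\ge1$, and Corollary 3.5(c) applies.

If $c>2$, the gaps of $K=\{\lfloor k^c\rfloor:k\ge1\}$ are asymptotic to $ck^{c-1}$, so $g^*(K)<\infty$. On the other hand, $\alpha(K\cap I)=\alpha(I)\not\to0$. Proposition 4.3(c) gives a counterexample with one bifunction, and for $N>1$ we add $G_2=\dots=G_N=0$. □
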